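# Optimal Context Sets for Function-Space Regularization in Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Function-space regularization penalizes the Neural Tangent Kernel (NTK) norm of a network on a small context set, which is redrawn from the training data at every step. We determine how this set should be drawn. Consider an infinitely wide ReLU network trained to convergence on $N$ quasi-uniform points of the sphere $\mathbb S^d$, $d\ge3$. We prove that the smallest worst-case risk attainable with context sets of at most $m\ge2$ points, over all sampling schemes and penalty coefficients, has exact order
$$N^{-\frac{d+1}{2d+1}}+\frac1{mN^{1/d}}.$$
The first term is the minimax rate, and the second is the price of subsampling. Under uniform or determinantal sampling, the second term becomes $m^{-2(d+1)/(3d)}$. Hence no bounded number of uniformly drawn points gives a consistent predictor, while two nearby points do. The optimal scheme draws local clusters at many scales and surrounds each with a few graded points. It reaches the minimax rate with context sets that are polynomially smaller than the effective dimension.

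## 1. Introduction

Chen et al. (2022) proposed to regularize a neural network by $f(\mathbf X)^\top\Theta(\mathbf X,\mathbf X)^{-1}f(\mathbf X)$, where $\Theta$ is the NTK and $\mathbf X$ is the training set. Their theory relates the resulting wide network to kernel ridge regression. Since the full kernel matrix is expensive to invert, their algorithm evaluates the penalty on a uniformly drawn *context set*, which has ten points in their experiments.

This substitution changes the objective. A mini-batch loss is an unbiased estimate of the full loss, but the inverse of a submatrix is not an unbiased estimate of the inverse. Each distribution of context sets therefore defines its own regularizer and its own trained predictor. This raises the question of which distribution is best, and how many points it needs in order to match kernel ridge regression.

Experience with inducing points suggests that a context set should be spread over the data. We show that it should instead be concentrated. A trained wide network interpolates its own fitted values, so whatever label noise survives in those values reaches the test predictions. The penalty must therefore charge much more for noise than for signal, and the two are easiest to tell apart at nearby inputs.

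**Contributions.** We prove a lower bound for every sampling scheme and construct a scheme that matches it for every $m\ge2$, without logarithmic factors (Theorem 1). We find the exact order of the risk under uniform sampling, which is polynomially worse (Theorem 2). Both proofs use a two-sided bound on the average inverse of a random principal submatrix, valid for every positive definite matrix (Theorem 3).

## 2. Preliminaries

Throughout, $d\ge3$ is fixed, $\rho$ is the geodesic distance on $\mathbb S^d\subset\mathbb R^{d+1}$, and $B(x,r)$ is the closed cap with center $x$ and radius $r$. We put
$$h=N^{-1/d},\qquad s=\frac{d+1}2,\qquad b=1+\frac1d .$$
The inputs $\mathbf X=\{x_1,\dots,x_N\}$ are *quasi-uniform*: for a constant $q\ge 1$, they are $h/q$-separated, and every point of the sphere is within $qh$ of one of them. The labels are $y_i=f^\star(x_i)+\xi_i$, where the $\xi_i$ are uncorrelated with mean zero and variance one.

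We write $\|\cdot\|_2$ for the $L_2$ norm under the uniform distribution on the sphere. For $u,v\in\mathbb R^N$ we write $\langle u,v\rangle_N=u^\top v/N$, with norm $\|\cdot\|_N$, and we apply this notation to functions through their values on $\mathbf X$. The constants in $\lesssim$ and $\asymp$ depend only on $d$, $q$ and the network depth, and $N$ is assumed to exceed such a constant.

### 2.1. The Neural Tangent Kernel

Let $\Theta$ be the analytic NTK (Jacot et al., 2018) of a bias-free, fully-connected ReLU network with at least two hidden layers. Let $\mathcal H$ be its reproducing kernel Hilbert space (RKHS).

**Theorem (Adapted from Bietti and Bach (2021), Corollary 3)** *The integral operator of $\Theta$ acts on the spherical harmonics of degree $l$ by an eigenvalue of order $l^{-d-1}$ as $l\to\infty$.*

None of these eigenvalues is zero. Indeed, $\Theta$ is a power series in $x^\top x'$ with nonnegative coefficients, so a zero at degree $l$ would force zeros at $l+2,l+4,\dots$. Thus $\mathcal H$ is the Sobolev space $H^s(\mathbb S^d)$, with an equivalent norm.

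Put $K=\Theta(\mathbf X,\mathbf X)$. For $\mathcal C\subset[N]$ and $v\in\mathbb R^N$, let $\mathcal I_{\mathcal C}v$ be the function of least $\mathcal H$-norm that equals $v_i$ at $x_i$ for all $i\in\mathcal C$. Then
$$\|\mathcal I_{\mathcal C}v\|_{\mathcal H}^2=v_{\mathcal C}^\top K_{\mathcal{CC}}^{-1}v_{\mathcal C},$$
and $\Pi_{\mathcal C}f=\mathcal I_{\mathcal C}f(\mathbf X)$ is the orthogonal projection of $f$ onto $\operatorname{span}\{\Theta(\cdot,x_i):i\in\mathcal C\}$. We drop the subscript when $\mathcal C=[N]$.

### 2.2. Function-Space Regularization with Context Sets

A *sampling scheme of size $m$* is a distribution $\nu$ on the subsets of $[N]$ with at most $m$ elements. It may depend on the inputs in any way, but not on the labels. Put $A_\nu=\mathbb E_{\mathcal C\sim\nu}[K_{\mathcal{CC}}^{-1}]$, where each inverse is padded with zeros to size $N\times N$. The expected training objective is
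$$\mathcal L(f)=\|f-\mathbf y\|_N^2+\zeta\,f(\mathbf X)^\top A_\nu f(\mathbf X),\qquad \zeta>0.$$

We work in the kernel regime with zero initial output, where training is stochastic gradient descent on $\mathcal L$ in $\mathcal H$. The iterates stay in the span of the functions $\Theta(\cdot,x_i)$, on which $\mathcal L$ is a strictly convex quadratic. With Robbins–Monro step sizes they converge almost surely to its minimizer,
$$\hat f=\mathcal I S\mathbf y,\qquad S=(I+N\zeta A_\nu)^{-1}.$$
We study the worst-case test error of this predictor,
$$R(\nu,\zeta)=\sup_{\|f^\star\|_{\mathcal H}\le1}\mathbb E\,\|\hat f-f^\star\|_2^2 .$$
When $\mathcal C=[N]$, the predictor is kernel ridge regression. It then attains the classical minimax rate $N^{-(d+1)/(2d+1)}$ for smoothness $s$ (Stone, 1982), at effective dimension $N^{d/(2d+1)}$.

## 3. Optimal Context Sets for Function-Space Regularization

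Our main result gives the best risk that any sampling scheme can attain.

**Theorem 1** *For $2\le m\le N$,*
$$\inf_{\nu\text{ of size }m}\ \inf_{\zeta>0}R(\nu,\zeta)\ \asymp\ N^{-\frac{d+1}{2d+1}}+\frac1{mN^{1/d}},$$
*and Algorithm 1 attains this order. In particular, the minimax rate is attainable if and only if*
$$m\gtrsim m_\star:=N^{\frac{d+1}{2d+1}-\frac1d}.$$

**Proof** See Appendices 2.3 and 2.4. ■

The lower bound also covers importance weighting, because every nonnegative combination of context penalties has the form $\zeta A_\nu$.

For comparison, let $\nu_m$ be the uniform distribution on $m$-subsets, which is the scheme of Chen et al. (2022).

**Theorem 2** *For $1\le m\le N$,*
$$\inf_{\zeta>0}R(\nu_m,\zeta)\ \asymp\ N^{-\frac{d+1}{2d+1}}+m^{-\frac{2(d+1)}{3d}}.$$
*In particular, uniform sampling can be made consistent if and only if $m\to\infty$. It attains the minimax rate if and only if $m\gtrsim N^{3d/(4d+2)}$, the effective dimension to the power $3/2$.*

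**Proof** See Appendix 2.2. ■

Both theorems use the fact that uniform subsampling, of the whole data set or of a part of it, acts like adding a white-noise term to the kernel.

Let $K$ be any positive definite $n\times n$ matrix. For $i\notin\mathcal C$, define the conditional variance $\sigma^2_{\mathcal C,i}=K_{ii}-K_{i\mathcal C}K_{\mathcal{CC}}^{-1}K_{\mathcal Ci}$. Let $\overline\sigma^2_{k,i}$ and $\underline\sigma^2_{k,i}$ be its arithmetic and harmonic means over the $k$-subsets of $[n]\setminus\{i\}$.

**Theorem 3** *For $1\le m\le n$, let $A_m$ be the average of the padded matrices $K_{\mathcal{CC}}^{-1}$ over all $m$-subsets of $[n]$. Then*
$$\frac n{4m}\operatorname{diag}\big(\underline\sigma^2_{2m-1,i}\big)\ \preceq\ A_m^{-1}-K\ \preceq\ \frac{8n}m\operatorname{diag}\big(\overline\sigma^2_{\lfloor m/2\rfloor,i}\big),$$
*where the left inequality requires $2m\le n$.*

**Proof** See Appendix 2.1. ■

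### 3.1. Sampling Scheme and Computational Cost

If $m>m_\star$, we first replace $m$ by $\lfloor m_\star\rfloor$. We then put
$$\epsilon=h/m,\qquad J=N\epsilon,\qquad k=\max\{2,\lfloor m/2\rfloor\}.$$
Here $\epsilon$ is the target risk, and $J$ is the number of degrees of freedom that this risk allows. The *resolution* $j$ ranges over those of the numbers $N,N/2,N/4,\dots$ that are at least $J$. With a sufficiently large constant $c_1$, define
$$r_j=c_1\Big(\frac mj\Big)^{1/d},\qquad a_j=\min\Big\{\frac jJ,\frac Nj\Big\}^{1/12},\qquad w_j=\epsilon^{1/2}\Big(\frac jN\Big)^{\frac12-\frac1d}a_j,\qquad \zeta=\sum_jw_j. \tag{1}$$

**Algorithm 1** Drawing a Context Set

1. Draw a resolution $j$ with probability $w_j/\zeta$.
2. Draw a center $z$ uniformly from a fixed maximal $r_j$-separated subset $Z$ of the sphere.
3. Draw a *cluster* of $k$ distinct training points uniformly from $B(z,r_j)$.
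4. If $m>\log^2N$, add the *scaffold* of Appendix 2.4. It consists of a few training points from each of a geometric sequence of caps, which grow from the cluster to the whole sphere.
5. Return these points as $\mathcal C$.

The clusters control the variance: those at resolution $j$ suppress the noise outside a subspace of dimension $O(j)$. To suppress it sufficiently, we need $\zeta\asymp\epsilon^{1/2}$. The usual bound on the squared bias is $\zeta$, which is then too large. The scaffold separates the coarse part of the target from its local behavior, and this lets us prove a bound of order $\zeta^2$.

The regularizer itself is unchanged, and each step solves one linear system of size at most $m$.

## 4. Related Work

**Function-Space Regularization.** The regularizer and its uniform context sets are due to Chen et al. (2022), whose theorems concern the case $\mathcal C=[N]$. Rudner et al. (2023) and Cinquin et al. (2024) use related penalties on resampled context points. We know of no earlier rates that are optimal over context distributions. In the kernel regime, penalizing the parameter distance from initialization also gives kernel ridge regression (Hu et al., 2020). Our lower bound concerns context-set penalties only.

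**Kernel Methods.** Nyström regression attains optimal rates with roughly as many centers as the effective dimension (Bach, 2013; Rudi et al., 2015). Closest to Theorem 3 is the identity $A_\nu=(K+\gamma I)^{-1}$ for the determinantal distribution $\nu(\mathcal C)\propto\det(K_{\mathcal{CC}}/\gamma)$ (Mutný et al., 2020, Theorem 1). Dereziński et al. (2020) give two-sided approximations for sub-Gaussian sketches. For uniform subsets, lower bounds on expected projections are known after Hadamard preprocessing (Dereziński et al., 2025). They are also known when the subset size exceeds the maximal degrees of freedom by a factor $\log^3n$ (Rathore et al., 2024). Theorem 3 is two-sided and requires neither condition.

**Local Approximations.** Nearby points are known to make useful mini-batches for estimating Gaussian process parameters (H. Chen et al., 2020). The idea of supplementing a neighborhood with a few distant points appears in preconditioning (Beatson et al., 1999) and in likelihood approximation (Stein et al., 2004). Our scaffold is a multiscale form of it, related to the screening effect (Stein, 2002; Schäfer et al., 2021). We obtain screening on average by placing each cap at random inside the previous one, so the only regularity we need is the equivalence of $\mathcal H$ with $H^s$.

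**Generalization of Interpolants.** Kernel interpolation of noisy labels is inconsistent in fixed dimension (Rakhlin and Zhai, 2019; Haas et al., 2023). Theorem 2 quantifies how much of this effect survives under a subsampled penalty.

## 5. Comparison of Sampling Schemes

Table 1 summarizes the results. The determinantal row follows from the proof of Theorem 2.

Table 1: Risk added to the minimax rate, and the context size at which that rate is reached.

| Scheme | Added risk | Required $m$ | Required $m$ for $d=3$ |
|---|---|---|---|
| Uniform | $m^{-2(d+1)/(3d)}$ | $N^{3d/(4d+2)}$ | $N^{9/14}$ |
| Determinantal, expected size $\asymp m$ | $m^{-2(d+1)/(3d)}$ | $N^{3d/(4d+2)}$ | $N^{9/14}$ |
| Algorithm 1 (optimal) | $1/(mN^{1/d})$ | $N^{(d^2-d-1)/(2d^2+d)}$ | $N^{5/21}$ |

With $m=2$, Algorithm 1 has risk of order $N^{-1/d}$. Uniform sampling with any fixed $m$ has risk bounded away from zero, however $\zeta$ is tuned.

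The threshold $m_\star$ is smaller than the effective dimension by the factor $N^{(d+1)/(2d^2+d)}$. A Nyström method with $m_\star$ label-independent centers cannot reach the minimax rate, since every fixed $m$-dimensional space has worst-case squared approximation error $\gtrsim m^{-b}$.

An i.i.d. sample from a density bounded below contains, with high probability, a quasi-uniform subset of size $\asymp N/\log N$. Training on this subset gives our upper bounds with $N/\log N$ in place of $N$. We prove the lower bounds only for quasi-uniform inputs.

## 6. Conclusion

We determined the optimal trade-off between context size and test error for function-space regularization under the NTK. The distribution of the context sets affects both consistency and the rate, and local clusters are polynomially better than uniform or determinantal sets. The results concern the squared loss, infinite width and training to convergence. Their constants may grow quickly with $d$, and we have not run experiments. Whether clustered context sets also help networks that learn features remains open.

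---

# Supplementary Material

## 1. Reproducing Kernel Hilbert Space Estimates

The estimates in this section are of a standard kind (Narcowich et al., 2005, 2007; Rakhlin and Zhai, 2019). We prove them in the form we need.

By volume comparison, a cap of radius $t\in[2qh,\pi]$ contains $\asymp Nt^d$ training points. Summing over dyadic shells gives, for $x\in\mathbf X$ and $t>0$,
$$\sum_{i:\ 0<\rho(x,x_i)\le t}\rho(x,x_i)^{-1}\lesssim Nt^{d-1}. \tag{1.1}$$
Consequently, if $x\in\mathbf X$ is fixed and $x'$ is a uniform training point from any cap of radius $t\in[2qh,\pi]$, then
$$\mathbb E\big[\rho(x,x')^{-1}\mathbf 1_{x'\ne x}\big]\lesssim 1/t. \tag{1.2}$$
The diagonal $\Theta(x,x)$ is constant, and the Sobolev embedding $H^s\subset C^{1/2}$ gives
$$2\big(\Theta(x,x)-\Theta(x,x')\big)=\|\Theta(\cdot,x)-\Theta(\cdot,x')\|_{\mathcal H}^2\lesssim\rho(x,x'). \tag{1.3}$$

Fix a smooth function $\chi$ that equals $1$ on $[0,3]$ and $0$ on $[4,\infty)$, and put $\chi_{z,t}(x)=\chi(\rho(x,z)/t)$.

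**Lemma 1** *For $i\in\mathcal C$, let $\delta_i$ be the minimum of $1$ and the distance from $x_i$ to the other points of $\mathcal C$. Then $\|\mathcal I_{\mathcal C}v\|_{\mathcal H}^2\lesssim\sum_{i\in\mathcal C}v_i^2/\delta_i$.*

**Proof** The function $F=\sum_{i\in\mathcal C}v_i\chi_{x_i,\delta_i/10}$ interpolates $v$ on $\mathcal C$, and its terms have disjoint supports. Hence
$$\|F\|_{H^a}^2\lesssim\sum_{i\in\mathcal C}v_i^2\,\delta_i^{\,d-2a} \tag{1.4}$$
for every even integer $a\in[0,2s+2]$. Interpolating the linear map $v\mapsto F$ between weighted $\ell_2$ spaces and Sobolev spaces extends (1.4) to all $a\in[0,2s]$. Take $a=s$. ■

**Lemma 2** *There are constants $\eta,\bar t\in(0,1/4)$ such that the following holds for all $g\in\mathcal H$.*

*(a) Let $t\le\bar t$ and let $Z'$ be a $t$-separated set. Suppose that $g$ has a zero in $B(x,2\eta t)$ for every $x\in\bigcup_{z\in Z'}B(z,6t)$. Then $\sum_{z\in Z'}\|\chi_{z,t}\,g\|_{\mathcal H}^2\lesssim\|g\|_{\mathcal H}^2$.*

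*(b) $\|g\|_N^2+N^{-b}\|g\|_{\mathcal H}^2\asymp\|g\|_2^2+N^{-b}\|g\|_{\mathcal H}^2$.*

**Proof** Cover the sphere by finitely many charts that distort distances by a factor of at most $1.1$. Choose $\bar t$ so that every cap of radius $7\bar t$ lies in one of them. For a point $z$, let $U$ be the Euclidean ball of radius $5t$ around $z$ in such a chart. Then $B(z,4.5t)\subset U\subset B(z,6t)$.

Let $|g|_U$ be the Sobolev seminorm of order $s$ on $U$, in Slobodeckij form if $s$ is not an integer. As $z$ runs over a $t$-separated set, the balls $U$ have bounded overlap, so
$$\sum_z|g|_U^2\lesssim\|g\|_{\mathcal H}^2. \tag{1.5}$$

On the unit ball, the Bramble–Hilbert lemma (Dupont and Scott, 1980) gives a polynomial $p$ of degree less than $s$ with $\|g-p\|_{H^s}\lesssim|g|_{H^s}$. By Sobolev embedding and scaling,
$$\sup_U|g-p|\lesssim t^{1/2}|g|_U. \tag{1.6}$$
Markov's inequality gives $\sup_U|\nabla p|\lesssim t^{-1}\sup_U|p|$. So if $\eta$ is small, any set $E$ that meets all the caps $B(x,2\eta t)$ with $x\in B(z,6t)$ satisfies
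$$\sup_U|p|\le2\sup_{E\cap U}|p|. \tag{1.7}$$

For (a), let $E$ be the zero set of $g$. By (1.6) and (1.7), $\sup_U|p|\lesssim t^{1/2}|g|_U$. After rescaling $U$ to the unit ball, the full $H^s$ norm of $g$ is therefore bounded by a constant times its seminorm. The rescaled cutoff has bounded derivatives and is supported at a fixed distance from the boundary. Multiplying by it and scaling back gives $\|\chi_{z,t}g\|_{\mathcal H}\lesssim|g|_U$. Now apply (1.5).

For (b), take $E=\mathbf X$ and $t=qh/\eta$, so that each $U$ contains $O(1)$ training points. By (1.6) and (1.7), both $\int_Ug^2$ and $t^d\sum_{x_i\in U}g(x_i)^2$ are comparable to $t^d\sup_Up^2$, up to an additive error $O(t^{d+1}|g|_U^2)$. Sum over a maximal $t$-separated set, and use (1.5) and $t^{d+1}\asymp N^{-b}$. ■

Let $\mu_1\ge\dots\ge\mu_N$ be the eigenvalues of $K/N$, with eigenvectors $\phi_i$ that are orthonormal for $\langle\cdot,\cdot\rangle_N$. Define the squared bias and the variance on the training inputs by
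$$\mathsf B=\sup_{\|f\|_{\mathcal H}\le1}\|(I-S)f(\mathbf X)\|_N^2,\qquad\mathsf V=\frac1N\operatorname{tr}S^2.$$
Since $\|\mathcal I\phi_i\|_{\mathcal H}^2=1/\mu_i$, we have
$$\mu_i\|(I-S)\phi_i\|_N^2\le\mathsf B. \tag{1.8}$$

**Lemma 3** *We have $\mu_i\asymp i^{-b}$. For all $\nu$ and $\zeta$,*
$$R(\nu,\zeta)\asymp\mathsf B+\mathsf V\gtrsim N^{-b/(b+1)}=N^{-\frac{d+1}{2d+1}}.$$

**Proof** Lemma 1 gives $\|\mathcal Iv\|_{\mathcal H}^2\lesssim N^b\|v\|_N^2$, so $\mu_N\gtrsim N^{-b}$. On $\mathcal H$, the quadratic form $\|g\|_2^2$ has eigenvalues $\asymp i^{-b}$, and the form $\|g\|_N^2$ has nonzero eigenvalues $\mu_i$. Lemma 2(b) and the min–max principle give $\mu_i+N^{-b}\asymp i^{-b}+N^{-b}$. This proves the first claim.

Next, let $g=\mathcal Iv$. Lemma 2(b) gives $\|g\|_2\lesssim\|v\|_N$. For the converse, take the function $F$ of Lemma 1 with $\mathcal C=[N]$. The difference $F-g$ vanishes on $\mathbf X$, so it is orthogonal to $g$. Cauchy–Schwarz in the spherical harmonic basis and (1.4) give
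$$\|g\|_{\mathcal H}^2=\langle g,F\rangle_{\mathcal H}\lesssim\|g\|_2\|F\|_{H^{2s}}\lesssim N^b\|g\|_2\|v\|_N.$$
By Lemma 2(b), $\|v\|_N^2\lesssim\|g\|_2^2+\|g\|_2\|v\|_N$. Hence $\|\mathcal Iv\|_2\asymp\|v\|_N$.

Lemma 2(b) also gives $\|f^\star-\Pi f^\star\|_2^2\lesssim N^{-b}$. Since $\hat f-\Pi f^\star=\mathcal I(S\mathbf y-f^\star(\mathbf X))$, we obtain
$$R(\nu,\zeta)+N^{-b}\asymp\mathsf B+\mathsf V+N^{-b}.$$

Finally, let $n=\lceil N^{1/(b+1)}\rceil$. If $\mathsf B\le\mu_n/4$, then (1.8) gives $\|S\phi_i\|_N\ge1/2$ for all $i\le n$, so $\mathsf V\ge n/(4N)$. In either case $\mathsf B+\mathsf V\gtrsim N^{-b/(b+1)}$. For large $N$ this absorbs the terms $N^{-b}$. ■

## 2. Proofs and Derivations

### 2.1. Average Inverse of a Random Submatrix

**Proof of Theorem 3** Fix $v\in\mathbb R^n$ and put $Q_k=v^\top A_kv$, with $A_0=0$. Let $\mathbb E_{k,i}$ denote the average over the $k$-subsets $\mathcal C$ of $[n]\setminus\{i\}$. Under this average, write $\sigma^2=\sigma^2_{\mathcal C,i}$ and $e=v_i-K_{i\mathcal C}K_{\mathcal{CC}}^{-1}v_{\mathcal C}$.

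Let $\mathcal C'=\mathcal C\cup\{i\}$. By block inversion, passing from $\mathcal C$ to $\mathcal C'$ increases $v_{\mathcal C}^\top K_{\mathcal{CC}}^{-1}v_{\mathcal C}$ by $e^2/\sigma^2$, and the $i$-th entry of $K_{\mathcal C'\mathcal C'}^{-1}v_{\mathcal C'}$ is $e/\sigma^2$. Averaging gives
$$Q_{k+1}-Q_k=\frac1n\sum_i\mathbb E_{k,i}\Big[\frac{e^2}{\sigma^2}\Big],\qquad(A_{k+1}v)_i=\frac{k+1}n\,\mathbb E_{k,i}\Big[\frac e{\sigma^2}\Big]. \tag{2.1}$$
In particular, $0\prec A_1\preceq\dots\preceq A_n=K^{-1}$. Conditioning on more points reduces variance, so $\overline\sigma^2_{k,i}$ and $\underline\sigma^2_{k,i}$ are nonincreasing in $k$.

*Left inequality.* Cauchy–Schwarz gives $\mathbb E_{k,i}[e^2/\sigma^2]\ge\underline\sigma^2_{k,i}\,(\mathbb E_{k,i}[e/\sigma^2])^2$. By (2.1), this implies
$$A_{k+1}-A_k\succeq A_{k+1}D_kA_{k+1},\qquad D_k=\frac n{(k+1)^2}\operatorname{diag}(\underline\sigma^2_{k,i}).$$
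For $k\ge1$, expanding $(A_k^{-1}-A_{k+1}^{-1})A_k(A_k^{-1}-A_{k+1}^{-1})\succeq0$ shows that
$$A_k^{-1}-A_{k+1}^{-1}\succeq A_{k+1}^{-1}(A_{k+1}-A_k)A_{k+1}^{-1}\succeq D_k.$$
Sum over $m\le k<2m$, and use $D_k\succeq D_{2m-1}$ and $A_{2m}^{-1}\succeq K$.

*Right inequality.* Put $\ell=\lfloor m/2\rfloor$, $\omega_k=(k-\ell)^2/(m-\ell)^2$ and $p_k=\omega_{k+1}-\omega_k$. All sums over $k$ below run over $\ell\le k<m$. We have $\sum_kp_k=1$ and $\sum_kp_k^2/\omega_{k+1}\le4/(m-\ell)\le8/m$. Telescoping $\omega_kQ_k$ gives
$$Q_m=\sum_kp_kQ_k+\sum_k\omega_{k+1}(Q_{k+1}-Q_k). \tag{2.2}$$

The vector $g=\sum_kp_kKA_kv$ is a convex combination of the vectors $K_{[n]\mathcal C}K_{\mathcal{CC}}^{-1}v_{\mathcal C}$. By Jensen's inequality, $g^\top K^{-1}g\le\sum_kp_kQ_k$. Moreover $v_i-g_i=\sum_kp_k(1-k/n)\,\mathbb E_{k,i}[e]$, so Cauchy–Schwarz gives
$$(v_i-g_i)^2\le\frac8m\,\overline\sigma^2_{\ell,i}\sum_k\omega_{k+1}\,\mathbb E_{k,i}\Big[\frac{e^2}{\sigma^2}\Big].$$
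Put $D=(8n/m)\operatorname{diag}(\overline\sigma^2_{\ell,i})$. Then (2.1) and (2.2) yield
$$Q_m\ge g^\top K^{-1}g+(v-g)^\top D^{-1}(v-g)\ge v^\top(K+D)^{-1}v,$$
where the last expression is the minimum of the middle one over all $g$. Hence $A_m^{-1}\preceq K+D$. ■

We return to the NTK matrix $K$.

**Lemma 4** *Let $B$ be a cap of radius $r\in[2qh,\pi]$ containing $n\ge k\ge2$ training points, with kernel matrix $K_B$. Let $A_{B,k}$ be the average padded inverse over their $k$-subsets. Then $A_{B,k}\succeq(K_B+\gamma I)^{-1}$, where $\gamma$ is a sufficiently large constant times $Nr^{d+1}k^{-b}$.*

**Proof** By (1.3), $\sigma^2_{\mathcal C,i}$ is at most a constant times the distance from $x_i$ to $\mathcal C$. For $x_i\in B$ and $t\le2r$, the set $B\cap B(x_i,t)$ contains a cap of radius $t/2$. If $t$ exceeds a large constant times $h$, this set therefore contains a fraction $\gtrsim(t/r)^d$ of the other training points in $B$. A uniform $\lfloor k/2\rfloor$-subset misses it with probability at most $\exp(-ck(t/r)^d)$.

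Integrating over $t$ gives $\overline\sigma^2_{\lfloor k/2\rfloor,i}\lesssim h+rk^{-1/d}\lesssim rk^{-1/d}$, because $k\le n\lesssim Nr^d$. Now apply Theorem 3. ■

### 2.2. Uniform Context Sets

**Proof of Theorem 2** Put $\kappa=m^{-b}$ and $E=A_m^{-1}-K\succeq0$. Then
$$S=I-N\zeta\,(K+E+N\zeta I)^{-1}.$$
Lemma 4 with $r=\pi$ gives $\|E\|\lesssim N\kappa$. For $m=1$, this bound follows directly from Theorem 3.

By Lemma 1, $\sigma_{\mathcal C,i}^{-2}\lesssim1+\max_{i'\in\mathcal C}\rho(x_i,x_{i'})^{-1}$. Together with (1.1), this gives
$$\mathbb E_{k,i}[\sigma^{-2}]\lesssim k^{1/d}+\frac k{N-1}\sum_{0<\rho(x_i,x_{i'})\le k^{-1/d}}\rho(x_i,x_{i'})^{-1}\lesssim k^{1/d}$$
for $k\ge 1$. So for $m\le N/2$, Theorem 3 shows that all eigenvalues of $E$ are $\asymp N\kappa$.

*Upper bound.* The vector $Sf(\mathbf X)$ minimizes $\|u-f\|_N^2+\zeta u^\top A_mu$. Comparing with $u=f(\mathbf X)$ gives $\mathsf B\le\zeta$. The $i$-th eigenvalue of $S$ is $\lesssim\min\{1,\mu_i/\zeta\}+\kappa/\zeta$. For $\zeta\le1$ it follows that
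$$\mathsf V\lesssim\frac{\zeta^{-1/b}}N+\Big(\frac\kappa\zeta\Big)^2.$$
Take $\zeta=\max\{N^{-b/(b+1)},\kappa^{2/3}\}$ and apply Lemma 3.

*Lower bound.* For $m>N/2$, Lemma 3 suffices, so let $m\le N/2$. Every eigenvalue of $S$ is then $\gtrsim\kappa/(\kappa+\zeta)$. If $\zeta\le\kappa$, this gives $\mathsf V\gtrsim1$.

If $\zeta>\kappa$, choose $i$ with $\mu_i\asymp\min\{\zeta,1\}$. Then
$$\langle\phi_i,(I-S)\phi_i\rangle_N\gtrsim\frac{\zeta}{\mu_i+\kappa+\zeta}\gtrsim1.$$
By (1.8), $\mathsf B+\mathsf V\gtrsim\min\{\zeta,1\}+(\kappa/\zeta)^2\gtrsim\kappa^{2/3}$. Lemma 3 completes the proof. ■

For determinantal sampling with $\gamma=N\kappa$, the identity of Mutný et al. (2020) gives $E=N\kappa I$. The expected context size is $\operatorname{tr}(KA_\nu)=\sum_i\mu_i/(\mu_i+\kappa)\asymp m$. The same argument therefore proves the second row of Table 1.

### 2.3. Lower Bound for All Sampling Schemes

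**Proof of the lower bound in Theorem 1** Let $\nu$ have size $m$, and put $A=A_\nu$ and $\epsilon=h/m$. By Lemma 3, it suffices to show that $\mathsf B+\mathsf V\gtrsim\epsilon$.

Let $u=S\mathbf 1$. The constant function lies in $\mathcal H$, so $\|\mathbf 1-u\|_N^2\lesssim\mathsf B$. Put $G=\{i:u_i\ge1/2\}$. If $|G|<N/2$, then $\mathsf B\gtrsim1$ and we are done. Assume $|G|\ge N/2$.

Since $N\zeta Au=\mathbf 1-u$ and $\|u\|_N\le1$,
$$\zeta\,\mathbb E\|\mathcal I_{\mathcal C}u\|_{\mathcal H}^2=\langle u,\mathbf 1-u\rangle_N\lesssim\sqrt{\mathsf B}.$$
Whenever $\mathcal C$ meets $G$, the function $\mathcal I_{\mathcal C}u$ takes a value of at least $1/2$, so its norm is $\gtrsim1$. Hence $\zeta\,\mathbb P(\mathcal C\cap G\ne\emptyset)\lesssim\sqrt{\mathsf B}$.

By Lemma 1 and the separation of $\mathbf X$, every diagonal entry of $K_{\mathcal{CC}}^{-1}$ is $\lesssim1/h$. Therefore
$$\frac1{|G|}\sum_{i\in G}N\zeta A_{ii}\lesssim\zeta\,\mathbb P(\mathcal C\cap G\ne\emptyset)\,\frac mh\lesssim\frac{\sqrt{\mathsf B}}\epsilon.$$

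The function $t\mapsto(1+t)^{-2}$ is convex and decreasing. Jensen's inequality in the eigenbasis of $A$ gives $(S^2)_{ii}\ge(1+N\zeta A_{ii})^{-2}$. A second application, over $i\in G$, gives
$$\mathsf V\gtrsim\big(1+\sqrt{\mathsf B}/\epsilon\big)^{-2}.$$
So either $\mathsf B\ge\epsilon$, or $\mathsf V\gtrsim(1+\epsilon^{-1/2})^{-2}\gtrsim\epsilon$. ■

### 2.4. Upper Bound for Clustered Context Sets

We use the notation of Section 3.1, with $2\le m\le m_\star$. Direct computation gives
$$m_\star\ge N^{5/21},\qquad \frac mJ\le N^{-1/(2d)},\qquad J^{-b}=\epsilon\Big(\frac m{m_\star}\Big)^{1+b}.$$
In particular, the radii $r_j$ tend to zero uniformly as $N\to\infty$. We take $c_1\ge8q/\eta$, and large enough that every cap of radius $r_j$ contains at least $m$ training points. Put $\theta=1/(24d)$. Since $\epsilon\le N^{-1/d}$, we have $N^\theta\le\epsilon^{-1/24}$.

The next lemma is the main step in bounding the bias.

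**Lemma 5** *Fix a resolution $j$, put $r=r_j$, and draw a center and a cluster as in Algorithm 1. The cluster can be extended to a random set $\mathcal C$ such that, for all $\|f\|_{\mathcal H}\le1$ and $u\in\mathbb R^N$,*
$$\big|\mathbb E\langle\Pi_{\mathcal C}f,\mathcal I_{\mathcal C}u\rangle_{\mathcal H}\big|\lesssim\alpha\|u\|_N+\beta\big(\mathbb E\|\mathcal I_{\mathcal C}u\|_{\mathcal H}^2\big)^{1/2}. \tag{2.3}$$
*Each of the following three options is available.*

| Option | Added points | $\alpha$ | $\beta^2$ |
|---|---|---|---|
| (i) | none | $1$ | $k^2r^{3/5}$ |
| (ii) | $O(\log N)$ | $1$ | $N^\theta r^d$ |
| (iii) | $O(N^\theta)$ | $N^\theta$ | $r^d$ |

**Proof of option (i)** The caps $B(z,r)$, $z\in Z$, have bounded overlap, and $|Z|\asymp r^{-d}$. So each training point belongs to the cluster with probability $\lesssim k/N$. Conditionally on $z$ and on $i\in\mathcal C$, (1.2) bounds the mean of $1/\delta_i$ by a constant times $k/r$. Hence, for every $v\in\mathbb R^N$,
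$$\mathbb E\sum_{i\in\mathcal C}v_i^2/\delta_i\lesssim k^2r^{-1}\|v\|_N^2. \tag{2.4}$$

Let $i_0$ be a uniform member of the cluster, and put $\Pi'=\Pi_{\{i_0\}}$. The quantity
$$\langle\Pi'f,\mathcal I_{\mathcal C}u\rangle_{\mathcal H}=f(x_{i_0})\,u_{i_0}/\Theta(x_{i_0},x_{i_0})$$
has mean absolute value $\lesssim\|u\|_N$. By Cauchy–Schwarz, it remains to show that $\mathbb E\|(\Pi_{\mathcal C}-\Pi')f\|_{\mathcal H}^2\lesssim k^2r^{3/5}$.

Write $f=f_{\rm lo}+f_{\rm hi}$, where $f_{\rm lo}$ contains the harmonics of degree at most $\Omega=r^{-2/5}$. Lemma 2(b) gives $\|f_{\rm hi}\|_N^2\lesssim\Omega^{-d-1}\le r^{8/5}$. By Lemma 1 and (2.4),
$$\mathbb E\|(\Pi_{\mathcal C}-\Pi')f_{\rm hi}\|_{\mathcal H}^2\le\mathbb E\|\Pi_{\mathcal C}f_{\rm hi}\|_{\mathcal H}^2\lesssim k^2r^{3/5}.$$

Cauchy–Schwarz and the addition formula for spherical harmonics give
$$\sup|\nabla f_{\rm lo}|^2\lesssim\sum_{1\le l\le\Omega}l^{d-1}\,l^2\,l^{-d-1}\le\Omega.$$
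Together with (1.3), this shows that $(f_{\rm lo}-\Pi'f_{\rm lo})^2\lesssim\Omega r^2=r^{8/5}$ on the cluster. The function $(\Pi_{\mathcal C}-\Pi')f_{\rm lo}$ is the interpolant of $f_{\rm lo}-\Pi'f_{\rm lo}$ on $\mathcal C$. By Lemma 1 and (2.4) with $v=\mathbf 1$, its mean squared norm is also $\lesssim k^2r^{3/5}$. ■

**Proof of options (ii) and (iii)** Choose an integer $T\ge1$ such that $M=(4/r)^{1/T}$ is at least a large constant $M_0\ge\max\{8,4/\bar t\}$. Put $t_\ell=4M^{-\ell}$ for $0\le\ell\le T$, so that $t_T=r$.

*Step 1: nested caps.* We use a tree of nets, as in Christ (1990). Let $Z_\ell$ be a maximal $t_\ell$-separated set, with $Z_T=Z$. The set $Z_0$ is a single point. The parent of a point of $Z_{\ell+1}$ is a nearest point of $Z_\ell$.

All descendants of a point $z'\in Z_\ell$ lie within $8t_\ell/7$ of it. Conversely, if $\ell<T$, every point of $Z_T\cap B(z',t_\ell/4)$ descends from $z'$. This is because its ancestor at level $\ell+1$ is within $t_\ell/4+t_\ell/7<t_\ell/2$ of $z'$. So $z'$ has $\asymp(t_\ell/r)^d$ descendants in $Z_T$.

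Let $z_0,\dots,z_T=z$ be the ancestors of the random center. It follows that
$$\mathbb P(z_\ell=z')\lesssim t_\ell^d,\qquad\mathbb P(z_{\ell+1}=z''\mid z_\ell)\lesssim M^{-d}. \tag{2.5}$$

*Step 2: the scaffold.* For $0\le\ell<T$, fix a maximal $\eta t_{\ell+1}$-separated set $Y_\ell$. For each $y\in Y_\ell\cap B(z_\ell,2t_\ell)$, draw one uniform training point from $B(y,\eta t_{\ell+1}/4)$. This cap has radius at least $2qh$ by the choice of $c_1$. All draws are independent given $z$.

The points drawn for a given $\ell$ form *layer $\ell$*, and the scaffold is the union of the layers. It has $O(TM^d)$ points. For $\ell<T$, let $\mathcal C_\ell$ be the union of layers $0,\dots,\ell$. Let $\mathcal C=\mathcal C_T$ be the union of the scaffold and the cluster. Two properties follow from the triangle inequality.

- **(P1)** For every child $z'$ of $z_\ell$ and every $x\in B(z',6t_{\ell+1})$, layer $\ell$ meets $B(x,2\eta t_{\ell+1})$. Indeed, the point of $Y_\ell$ nearest to $x$ is within $t_\ell+7t_{\ell+1}\le2t_\ell$ of $z_\ell$.
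- **(P2)** All points of $\mathcal C\setminus\mathcal C_\ell$ lie in $B(z_{\ell+1},3t_{\ell+1})$. Indeed, layer $l$ lies in $B(z_l,3t_l)$, the cluster lies in $B(z_T,t_T)$, and $8/7+3/8<3$.

*Step 3: the target.* Write $\Pi_\ell=\Pi_{\mathcal C_\ell}$ and $\Pi_{-1}=0$. Define
$$f_0=f,\qquad f_{\ell+1}=\chi_{z_{\ell+1},t_{\ell+1}}\cdot(f_\ell-\Pi_\ell f_\ell).$$
We claim that $f_\ell$ agrees with $f-\Pi_{\ell-1}f$ on $\mathcal C$. This is clear for $\ell=0$. If it holds for $\ell$, then $\Pi_\ell f_\ell=(\Pi_\ell-\Pi_{\ell-1})f$, so $f_\ell-\Pi_\ell f_\ell$ agrees with $f-\Pi_\ell f$ on $\mathcal C$. This function vanishes on $\mathcal C_\ell$, and by (P2) the cutoff equals $1$ on the rest of $\mathcal C$. The claim follows for $\ell+1$.

Thus $\Pi_{\mathcal C}f=\sum_{\ell=0}^T\Pi_\ell f_\ell$, and
$$\langle\Pi_{\mathcal C}f,\mathcal I_{\mathcal C}u\rangle_{\mathcal H}=\sum_{\ell=0}^T\langle f_\ell,\mathcal I_{\mathcal C_\ell}u\rangle_{\mathcal H}. \tag{2.6}$$

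The function $f_\ell-\Pi_\ell f_\ell$ has norm at most $\|f_\ell\|_{\mathcal H}$. It is determined by $z_\ell$ and layers $0,\dots,\ell$, and these layers are independent of $z_{\ell+1}$ given $z_\ell$. By (P1), Lemma 2(a) applies to this function, with $Z'$ the set of children of $z_\ell$. Averaging over the child with (2.5) gives
$$\mathbb E\|f_{\ell+1}\|_{\mathcal H}^2\le c_2M^{-d}\,\mathbb E\|f_\ell\|_{\mathcal H}^2,$$
where the constant $c_2\ge1$ does not depend on $M$. Hence
$$\mathbb E\|f_\ell\|_{\mathcal H}^2\le(c_2M^{-d})^\ell. \tag{2.7}$$

*Step 4: the vector $u$.* A training point lies in at most one of the sampling caps $B(y,\eta t_{l+1}/4)$, $y\in Y_l$. By (2.5), it is drawn in layer $l$ with probability $\lesssim t_l^d/(Nt_{l+1}^d)=M^d/N$.

Condition on $z$ and on one drawn point $x$. The sampling caps of any layer $l'$ are $\eta t_{l'+1}/2$ apart, so at most one of them comes closer than $\eta t_{l'+1}/4$ to $x$. In the layer of $x$, this is the cap from which $x$ was drawn. In any other layer, the draw from that cap is independent of $x$, and (1.2) applies. So the inverse distance from $x$ to the nearest different point of layer $l'$ has mean $\lesssim1/t_{l'+1}$.

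Summing over $l'\le\ell$ gives a bound $\lesssim M^{\ell+1}$. By Lemma 1, for $\ell<T$,
$$\mathbb E\|\mathcal I_{\mathcal C_\ell}u\|_{\mathcal H}^2\lesssim(\ell+1)\,M^{d+\ell+1}\|u\|_N^2. \tag{2.8}$$

*Step 5: the number of layers.* Take $M_0$ so large that $c_2M_0^{1-d}\le1/2$. By Cauchy–Schwarz, (2.7) and (2.8), the terms $\ell<T$ in (2.6) contribute at most a constant times
$$M^{(d+1)/2}\|u\|_N\sum_{\ell\ge0}\sqrt{\ell+1}\,(c_2M^{1-d})^{\ell/2}\lesssim M^{(d+1)/2}\|u\|_N.$$
For the term $\ell=T$, (2.7) gives $\mathbb E\|f_T\|_{\mathcal H}^2\le c_2^Tr^d$. This proves (2.3) with $\alpha=M^{(d+1)/2}$ and $\beta^2=c_2^Tr^d$.

Note that $4/r\le N$. For option (ii), put $M_1=\max\{M_0,c_2^{1/\theta}\}$ and $T=\lfloor\log(4/r)/\log M_1\rfloor$. Then $M_1\le M\le M_1^2$, $T\lesssim\log N$ and $c_2^T\le N^\theta$.

For option (iii), take the constant $T=d/\theta$. Then $M^{(d+1)/2}\le M^d\le N^\theta$. Also $M\ge M_0$ for large $N$, because $r\to0$. ■

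We can now complete the definition of Algorithm 1.

- If $m\le\log^2N$, use option (i) at every resolution.
- If $\log^2N<m\le\sqrt{m_\star}$, use option (ii) at every resolution.
- If $m>\sqrt{m_\star}$, use option (ii) for $j\ge\sqrt{NJ}$ and option (iii) for $j<\sqrt{NJ}$.

Since $\sqrt{m_\star}\ge N^{5/42}$ and $\theta\le1/72$, any scaffold used has at most $m/2$ points. So the scheme has size $m$.

**Proof of the upper bound in Theorem 1** By Lemma 3, it suffices to show that $\mathsf V\lesssim\epsilon$ and $\mathsf B\lesssim\epsilon$. Write $\mathbb E_j$ for the expectation given the resolution $j$, so that
$$\zeta\,u^\top A_\nu u=\sum_jw_j\,\mathbb E_j\|\mathcal I_{\mathcal C}u\|_{\mathcal H}^2.$$

*Variance.* Fix $j$ and apply Lemma 4 to each cap $B=B(z,r_j)$, $z\in Z$. We have
$$\operatorname{tr}\big(K_B(K_B+\gamma I)^{-1}\big)\le\operatorname{tr}(K_BA_{B,k})=k,$$
so at most $2k$ eigenvalues of $K_B$ exceed $\gamma$. Let $W_j$ be the space of vectors whose restriction to each cap is orthogonal to the corresponding eigenvectors. Its codimension is at most $2k|Z|\le c_3j$, for a constant $c_3\ge1$.

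The caps cover $\mathbf X$, and adding the scaffold can only increase $\|\mathcal I_{\mathcal C}u\|_{\mathcal H}$. So for $u\in W_j$,
$$\zeta\,u^\top A_\nu u\ge\frac{w_jN}{2\gamma|Z|}\|u\|_N^2\asymp w_j\,m\,j^{1/d}\|u\|_N^2=\Big(\frac jJ\Big)^{1/2}a_j\|u\|_N^2.$$
By the min–max principle, all but the largest $c_3j$ eigenvalues of $S$ are $\lesssim(J/j)^{1/2}/a_j$.

The eigenvalues with index in $(c_3j,2c_3j]$ therefore contribute $\lesssim J/a_j^2$ to $\operatorname{tr}S^2$. As $j$ varies, these intervals cover all indices above $2c_3J$. The remaining eigenvalues are at most $1$. Since $\sum_ja_j^{-2}$ is bounded by two geometric series,
$$\mathsf V\lesssim\frac JN\Big(1+\sum_ja_j^{-2}\Big)\lesssim\epsilon.$$

*Bias.* Let $\|f\|_{\mathcal H}\le1$ and $\|v\|_N=1$, and put $u=Sv$. The definition of $S$ gives
$$\langle v,(I-S)f(\mathbf X)\rangle_N=\sum_jw_j\,\mathbb E_j\langle\Pi_{\mathcal C}f,\mathcal I_{\mathcal C}u\rangle_{\mathcal H}$$
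and
$$\|u\|_N^2+\sum_jw_j\,\mathbb E_j\|\mathcal I_{\mathcal C}u\|_{\mathcal H}^2=\langle u,v\rangle_N\le1.$$
Let $\alpha_j$ and $\beta_j$ be the parameters of the option used at resolution $j$. Lemma 5 and Cauchy–Schwarz yield
$$\mathsf B\lesssim\Big(\sum_jw_j\alpha_j\Big)^2+\sum_jw_j\beta_j^2. \tag{2.9}$$
From (1) and $d\ge3$ we have
$$w_j\le\epsilon^{1/2}\Big(\frac jN\Big)^{1/12},\qquad w_jr_j^d\asymp\Big(\frac jJ\Big)^{1/2}a_j\,j^{-b}\le\epsilon\Big(\frac m{m_\star}\Big)^{1+b}\Big(\frac Jj\Big)^{5/12}. \tag{2.10}$$

Consider the first sum in (2.9). The terms with $\alpha_j=1$ add up to $O(\epsilon^{1/2})$. Option (iii) is used only when $j/N<\epsilon^{1/2}$, so its terms add up to $O(N^\theta\epsilon^{1/2+1/24})=O(\epsilon^{1/2})$.

For the second sum, we treat the three ranges of $m$ separately.

- Let $m\le\log^2N$. We use $h=m\epsilon$, $j/N\ge\epsilon$, $a_j\le\epsilon^{-1/24}$ and $\frac12-\frac8{5d}\ge-\frac1{30}$. These give
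$$w_jk^2r_j^{3/5}\lesssim m^3\epsilon^{11/10}\Big(\frac jN\Big)^{\frac12-\frac8{5d}}a_j\le m^3\epsilon^{41/40}.$$
There are $O(\log N)$ resolutions and $\epsilon\le N^{-1/d}$, so the sum is $O(\epsilon)$.
- Let $\log^2N<m\le\sqrt{m_\star}$. By (2.10), the sum is $\lesssim\epsilon N^\theta/m_\star\le\epsilon$.
- Let $m>\sqrt{m_\star}$. By (2.10), the terms from option (iii) add up to $O(\epsilon)$. Option (ii) is used only when $J/j\le\epsilon^{1/2}$, so its terms add up to $O(N^\theta\epsilon^{1+5/24})=O(\epsilon)$.

Thus $\mathsf B\lesssim\epsilon$, and $R(\nu,\zeta)\lesssim\epsilon=1/(mN^{1/d})$. At $m=\lfloor m_\star\rfloor$ this has order $N^{-(d+1)/(2d+1)}$, which covers all larger $m$. ■
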